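# The Price of the Energy Clock: A Sharp $\kappa^{3/4}$ Law for Euler Integration of Solver-Induced Flows on Quadratic Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

FlowPDE (Li et al., 2026) relates classical PDE solvers to Flow Matching by running gradient flow on a new clock, the fraction of the initial energy already dissipated. The change of clock is free in continuous time. We determine its cost after discretization. Consider explicit Euler on the velocity field of their Theorem 3.1, with a deterministic time grid in $[0,1]$ fixed in advance, on quadratic energies of condition number at most $\kappa$. For large $\kappa$ and $(\log\kappa)^2/\kappa\le\varepsilon\le1/4$, we prove that the best grid needs $\Theta(\kappa^{3/4}\varepsilon^{-1/4})$ steps in the worst case to reach relative energy $\varepsilon$. The lower bound holds for a single finite-difference operator and rules out the $\sqrt\kappa$ complexity that the same curves admit on their original clock. The matching upper bound holds in every dimension and uses an explicit multiscale grid, whereas uniform grids need $\Omega(\kappa)$ steps.

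## 1. Introduction

Discretizing a symmetric elliptic partial differential equation (PDE) yields a quadratic minimization problem whose condition number $\kappa$ grows as the mesh is refined. Iterative solvers are compared by their dependence on $\kappa$. Gradient descent with a constant step needs order $\kappa$ iterations. Conjugate gradients (Hestenes and Stiefel, 1952) and gradient descent with Chebyshev steps (Young, 1953) need order $\sqrt\kappa$.

Flow Matching (Lipman et al., 2023) computes a solution by integrating a velocity field over $[0,1]$. Li et al. (2026, Theorem 3.1) connect the two approaches. They reparameterize the gradient flow of the energy so that the energy falls linearly in time, which turns a solver trajectory into a Flow-Matching path. Their networks are trained on straight paths and sampled by explicit Euler. The study of the solver-induced field itself is left open in their Appendix E.

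A sampler, however, visits only finitely many times. A grid fixed in energy time corresponds to a different grid in solver time for every initial state, so guarantees for classical solvers need not transfer. This raises a basic question: how efficient can the reparameterized solver be if its velocity is known exactly and its grid is chosen optimally?

In this paper, we answer the question for quadratic energies and explicit Euler. At fixed accuracy, the optimal number of steps is of order $\kappa^{3/4}$. The exponent comes from two constraints. First, the energy clock never recovers a discretization error, and some initial state makes any given step maximally inaccurate. This caps every time step at order $\kappa^{-1/2}$. Second, a stable grid with steps at most $\Delta$ needs order $\sqrt{\kappa/\Delta}$ points.

We then construct a grid that attains the bound. It repeats a cascade of Chebyshev cycles of decreasing order. The cascade drives the nonlinear iteration into a regime where the cycles are stable, without observing the state.

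## 2. Preliminaries

### 2.1. Classical Solvers and Step-Size Schedules

Let $A$ be symmetric positive definite, let $Ax^*=b$, and put
$$\Phi(x)=\tfrac12\|x-x^*\|_A^2,\qquad \|e\|_A^2=e^\top Ae .$$
Squared residuals of nonsingular linear systems also have this form.

**Schedules in solver time** Euler's method for $\dot x=-\nabla\Phi(x)$ is gradient descent. Given the spectral interval, a predetermined grid reaches relative energy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps (Young, 1953; see also Gonzaga, 2016). This order is optimal in high dimension (Nemirovski and Yudin, 1983). Related Chebyshev cycles underlie super-time-stepping (Alexiades et al., 1996), fast explicit diffusion (Grewenig et al., 2010) and stabilized gradient methods (Eftekhari et al., 2018). Our basic blocks come from this tradition. Stronger lower bounds for predetermined steps (Ma and Chen, 2026; Ye and Liu, 2026) use non-quadratic objectives.

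**Normalized steps** The nearest classical rule to the one studied here is the step $\Phi(x_k)/\|\nabla\Phi(x_k)\|^2$ of Polyak (1969). He et al. (2025) show that fixed multiples of it need order $\kappa$ iterations on a two-dimensional quadratic. Our iteration has a different numerator, and our lower bound covers all schedules. We follow Akaike (1959) in viewing gradient iterations as transformations of a spectral measure.

### 2.2. Energy-Normalized Flow Matching

Theorem 3.1 of Li et al. (2026) gives the velocity
$$\frac{dx_t}{dt}=-\frac{\Phi(x_0)}{\|\nabla\Phi(x_t)\|^2}\nabla\Phi(x_t),$$
a multiple of the level-set field of Morse theory (Milnor, 1963). On a grid $0=t_0<\dots<t_N\le1$, explicit Euler reads
$$x_{k+1}=x_k-h_k\frac{\Phi(x_0)}{\|g_k\|^2}\,g_k,\qquad g_k=\nabla\Phi(x_k),\quad h_k=t_{k+1}-t_k. \tag{1}$$
Small velocity errors are known to destabilize Euler samplers (Zhou, 2026). Here the velocity is exact.

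Call a grid *$\varepsilon$-accurate for $A$* if $\Phi(x_N)\le\varepsilon\Phi(x_0)$ for all $x_0\ne x^*$. Let $N^*(\kappa,\varepsilon)$ be the least $N$ for which one grid is $\varepsilon$-accurate for every $A$ of condition number at most $\kappa$, in every dimension. The grid may depend on $\kappa$ and $\varepsilon$.

**Normalization** Scaling $A$ leaves Eq. (1) unchanged, and scaling $x_0-x^*$ scales all errors equally. We therefore assume that $\Phi(x_0)=1$ and that the spectrum lies in $[\mu,1]$, where $\mu=1/\kappa$. Then $2\mu\Phi\le\|\nabla\Phi\|^2\le2\Phi$. Expanding the quadratic gives
$$\Phi(x_k)=1-t_k+\sum_{j<k}\delta_j,\qquad \delta_j=\tfrac12\|x_{j+1}-x_j\|_A^2=\frac{h_j^2\,g_j^\top Ag_j}{2\|g_j\|^4}. \tag{2}$$
We call $\delta_j\ge0$ the *defect* of step $j$. Since $\Phi(x_k)>0$ for $k<N$, all iterates are well defined and depend continuously on $x_0$.

## 3. Method

We first state the optimal complexity and prove the lower bounds. We then build the grid that attains them.

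### 3.1. The Cost of Energy-Normalized Time

**A finite-difference instance** Let $q=\lceil\kappa\rceil$, let $S$ be the cyclic shift on $\mathbb R^{2q}$, and set
$$A_\kappa=\mu I+\tfrac{1-\mu}{4}\,(2I-S-S^\top).$$
Up to a scalar, this is the periodic three-point discretization of $u-\sigma u''=f$ for a suitable $\sigma>0$. Its eigenvalues are
$$\lambda(\theta)=\mu+(1-\mu)\sin^2(\theta/2),\qquad \theta=\pi j/q,\quad 0\le j<2q.$$
They include $\mu$ and $1$.

**Theorem 3.1** (Optimal Euler complexity). *There are absolute constants $c,C,\kappa_0>0$ such that the following hold for $\kappa\ge\kappa_0$.*

*(i) If $(\log\kappa)^2/\kappa\le\varepsilon\le1/4$, then*
$$c\,\kappa^{3/4}\varepsilon^{-1/4}\le N^*(\kappa,\varepsilon)\le C\,\kappa^{3/4}\varepsilon^{-1/4}.$$

*(ii) If $0<\varepsilon<(\log\kappa)^2/\kappa$, then $1/(4\varepsilon)\le N^*(\kappa,\varepsilon)\le C(\log\kappa)^3/\varepsilon$.*

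*Both lower bounds hold for every grid that is $\varepsilon$-accurate for the single matrix $A_\kappa$.*

By Eq. (2), every trajectory on an $\varepsilon$-accurate grid satisfies
$$\sum_j\delta_j\le\varepsilon,\qquad t_N\ge1-\varepsilon,\qquad 1-t_k\le\Phi(x_k)\le1-t_k+\varepsilon. \tag{3}$$

**Lemma 3.2** (No long time steps). *If a grid is $\varepsilon$-accurate for $A_\kappa$ and $\varepsilon\le1/4$, then $h_k\le5\sqrt{\varepsilon/\kappa}$ for every $k$.*

*Proof.* Fix $k<N$. Consider initial errors of unit energy in the plane spanned by the eigenvectors for $\mu$ and $1$, and move the initial error continuously from the first eigenline to the second. Both lines are invariant under Eq. (1). Hence the share of $\|g_k\|^2$ on the second line moves continuously from $0$ to $1$, and it equals $1/2$ for some initial error.

On that trajectory, $g_k^\top A_\kappa g_k\ge\|g_k\|^2/2$ and $\Phi(x_k)\ge\kappa\|g_k\|^2/4$. Eq. (3) now gives
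$$\varepsilon\ge\delta_k\ge\frac{h_k^2}{4\|g_k\|^2}\ge\frac{\kappa h_k^2}{16\,\Phi(x_k)}\ge\frac{\kappa h_k^2}{20}.\qquad\square$$

The balanced state above is the extremal case of the Kantorovich inequality. The next proof uses the classical Bernstein–Walsh idea of evaluating a polynomial just outside an interval on which it is controlled.

**Lemma 3.3** (Short steps must be numerous). *Let $\kappa$ be large and $1/\kappa\le\Delta\le3/\sqrt\kappa$. If a grid is $1/4$-accurate for $A_\kappa$ and all $h_k\le\Delta$, then $N\ge\sqrt{\kappa/\Delta}/224$.*

*Proof.* Give each vector of an orthonormal eigenbasis initial energy $1/(16q)$, and give the eigenvector for $\mu$ an additional $7/8$. Let $k$ be the first index with $t_k\ge1/2$. If $k\ge q$, then $N\ge\kappa\ge\sqrt{\kappa/\Delta}$, so assume $k<q$. Put
$$\alpha_j=h_j/\|g_j\|^2,\qquad P(\lambda)=\prod_{j<k}(1-\alpha_j\lambda),\qquad H=\kappa\Delta .$$
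For $j<k$ we have $\Phi(x_j)\ge1/2$, so $\|g_j\|^2\ge\mu$ and $\alpha_j\le H$.

Eq. (3) gives $\Phi(x_k)\le3/4$. Thus $P(\mu)^2\le6/7$, and the mean of $P^2$ over the $2q$ eigenvalues is at most $6$. Since $\alpha_j\mu\le1$, we get $1-\mu\sum_{j<k}\alpha_j\le P(\mu)\le13/14$. Therefore
$$\log P(-1/H)\ge\frac1{2H}\sum_{j<k}\alpha_j\ge\frac1{28\Delta}. \tag{4}$$

On the other hand, write $P(\lambda(\theta))=\sum_{|j|\le k}c_je^{\mathrm ij\theta}$. Since $k<q$, the discrete Parseval identity gives $\sum|c_j|^2\le6$. Choose $\chi>0$ with $\lambda(\mathrm i\chi)=-1/H$. Then
$$\sinh^2(\chi/2)=\frac{\mu+1/H}{1-\mu}\le\frac4H,$$
so $\chi\le4/\sqrt H$. By Cauchy–Schwarz,
$$\log P(-1/H)\le\tfrac12\log(12q)+4N/\sqrt H. \tag{5}$$
For large $\kappa$, the bound $1/\Delta\ge\sqrt\kappa/3$ gives $\frac12\log(12q)\le1/(56\Delta)$. Comparing Eqs. (4) and (5) proves the claim. $\square$

*Proof of the lower bounds in Theorem 3.1.* For (i), combine the two lemmas with $\Delta=5\sqrt{\varepsilon/\kappa}$. For (ii), let $e_k=x_k-x^*$. Eq. (2) and Cauchy–Schwarz give
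$$\|e_N\|_A^2\ge\sum_k\|e_{k+1}-e_k\|_A^2\ge\frac{(\|e_0\|_A-\|e_N\|_A)^2}{N}.$$
Hence, for every $A$, every initial state and every grid,
$$\|e_N\|_A\ge\frac{\|e_0\|_A}{1+\sqrt N}. \tag{6}$$
In particular, $\varepsilon\ge1/(4N)$. $\square$

### 3.2. An Optimal Time Grid

The effective step $h_k/\|g_k\|^2$ depends on the state, so a fixed grid cannot simply prescribe Chebyshev steps. It must also bring the gradient norm under control.

**Spectral formulation** Fix a time unit $\tau>0$ and write each time step as $h=\tau a$. We call $a$ a *letter*. Represent the state by the measure $\nu$ on $(0,1]$ that places mass $\langle g,v\rangle^2/\tau$ at the eigenvalue of each vector $v$ in an orthonormal eigenbasis. Its total mass is $|\nu|=\|g\|^2/\tau$. A letter acts by
$$\alpha=\frac a{|\nu|},\qquad \nu'=(1-\alpha\lambda)^2\,\nu,\qquad\text{with cost }\ \alpha^2\!\int\lambda\,d\nu . \tag{7}$$
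The defect of the step is $\tau/2$ times its cost. A *run* is a finite sequence of such steps, and its cost is the sum of their costs.

**Cascade design** For $m\ge2$, the *block of order $m$* consists of the letters
$$a_{m,i}=\frac1{4\sin^2(i\pi/2m)},\qquad 1\le i<m .$$
These are the reciprocal roots of a Chebyshev polynomial of the second kind:
$$p_m(\lambda):=\prod_i(1-a_{m,i}\lambda)=\frac{\sin m\psi}{m\sin\psi},\qquad\lambda=4\sin^2(\psi/2). \tag{8}$$
Expanding at $\psi=0$, and using $\sin(\pi/2m)\ge\sqrt2/m$, gives
$$\max_i a_{m,i}\le\frac{m^2}8\le\sum_i a_{m,i}=\frac{m^2-1}6. \tag{9}$$

For a power of two $n\ge2$, a *period of order $n$* has two parts:

1. a *damping segment* of $n^3$ letters equal to $1/2$;
2. a *cascade* with levels $m=n,n/2,\dots,2$, where level $m$ consists of $60n^2$ blocks of order $m$.

A period has at most $121n^3$ letters, each at most $n^2/8$. Their sum lies between $7n^4$ and $14n^4$.

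**Proposition 3.4** (Cost independent of run length). *Consider a run from $\nu_0$ in which every state has mass at least $1$.*

*(a) If all letters are at most $\bar a$ and all steps have $\alpha\le1$, its cost is at most $\bar a\log|\nu_0|$.*

*(b) There is an absolute constant $n_0$ such that, if $n\ge n_0$ and the run follows repeated periods of order $n$, its cost is at most $928n^4+n^2\log|\nu_0|$.*

The proof is in Appendix A.

*Proof of the upper bounds in Theorem 3.1.* We build the grid in phases and stop once the remaining time $E=1-t$ is at most $\varepsilon/2$. A phase starting with remaining time $E$ uses $\tau=E/(2\kappa)$, and it ends as soon as the remaining time is at most $E/2$.

All letters below are at most $\kappa/2$, so each time step is at most $E/4$. The remaining time therefore stays at least $E/4$ during the phase, and Eq. (2) gives $|\nu|\ge1$ throughout. The letters of a phase sum to at most $2\kappa$.

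We show inductively that each phase has total defect at most $\varepsilon\sqrt E/8$. Since $E$ at least halves between phases, these bounds sum to less than $\varepsilon/2$. Eq. (2) then gives $\Phi(x_N)\le\varepsilon$. By the induction hypothesis, a phase starts with $\Phi\le E+\varepsilon/2\le2E$. Hence $|\nu_0|\le8\kappa$ and $\log|\nu_0|\le2\log\kappa$.

For (i), repeat periods of order $n$, where $n$ is the largest power of two with
$$n^4\le10^{-4}\,\kappa\varepsilon/\sqrt E .$$
Then $n^4\le\kappa$. Also $n\ge n_0$ for large $\kappa$, because $\kappa\varepsilon\ge(\log\kappa)^2$. The same inequality gives $n^2\log\kappa\le10^{-2}\kappa\varepsilon/\sqrt E$. By Proposition 3.4(b), the defect of the phase is at most
$$\frac E{4\kappa}\big(928n^4+2n^2\log\kappa\big)\le\frac{\varepsilon\sqrt E}8 .$$
Its number of steps is at most
$$121n^3\Big(\frac{2\kappa}{7n^4}+1\Big)\le\frac{242\,\kappa}n\le4840\,\kappa^{3/4}\varepsilon^{-1/4}E^{1/8}.$$
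Summing this geometric series proves (i).

For (ii), use the constant letter $a=\min\{1,\ \kappa\varepsilon/(4\sqrt E\log\kappa)\}$. Proposition 3.4(a) bounds the defect by $\varepsilon\sqrt E/8$, and the phase has at most $2\kappa+8\sqrt E(\log\kappa)/\varepsilon$ steps. The total is $O(\kappa\log(4/\varepsilon)+(\log\kappa)/\varepsilon)$. Since $\varepsilon\log(4/\varepsilon)$ increases on $(0,1)$, this is $O((\log\kappa)^3/\varepsilon)$ in the stated range. $\square$

## 4. Analysis

**Uniform grids** Suppose that a uniform grid with $N\le\kappa$ steps is $1/4$-accurate for $A_\kappa$, with $\kappa$ large. By Lemma 3.2, we may apply Lemma 3.3 with $\Delta=\min\{1/N,\,3/\sqrt\kappa\}$. This gives $N\ge\sqrt{\kappa N}/224$, that is, $N\ge\kappa/224^2$. Table 1 summarizes the comparison.

*Table 1.* Worst-case number of Euler steps to reach relative energy $1/4$ on quadratics with spectrum in $[1/\kappa,1]$. Both rows discretize the same curves.

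| Clock | Uniform grid | Best fixed grid |
|---|---|---|
| Solver time (classical) | $\Theta(\kappa)$ | $\Theta(\kappa^{1/2})$ |
| Energy time (this work) | $\Omega(\kappa)$ | $\Theta(\kappa^{3/4})$ |

**Random initial fields** Drawing $x_0$ from noise does not avoid the lower bound. If a grid is not $\varepsilon$-accurate for $A_\kappa$, some initial error $e$ has $\Phi(x_N)/\Phi(x_0)>\varepsilon$. This ratio is continuous and scale invariant, so the inequality holds on an open cone around $e$. Take $x^*=-re$. For any fixed source distribution, the error $x_0-x^*=r(e+x_0/r)$ lies in that cone with probability tending to one as $r\to\infty$. Thus some right-hand side makes the grid fail with probability at least $0.99$.

**Dependence on the step size** For $A=I$ and a source $p_0$ with a density and finite second moment, Eq. (6) gives
$$W_2(\operatorname{Law}(x_N),\delta_{x^*})\ge\frac{W_2(p_0,\delta_{x^*})}{1+\sqrt N}.$$
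Li et al. (2026, Theorem D.6) state a square-root rate in the step size for the straight path. On the solver-induced path, no better rate is possible for Eq. (1), even with the exact velocity.

## 5. Conclusion

We determined the optimal fixed-grid Euler complexity of the energy-normalized flow on quadratic energies. For large $\kappa$ and $(\log\kappa)^2/\kappa\le\varepsilon\le1/4$, it is $\Theta(\kappa^{3/4}\varepsilon^{-1/4})$. Grid design lowers the exponent of $\kappa$ from $1$ to $3/4$, and no fixed grid reaches the classical exponent $1/2$.

## A. Proofs

This appendix proves Proposition 3.4. We first bound the effect of a varying gradient norm on one block. We then show that one cascade controls the high modes and that later periods suppress them. The *multiplier* of a sequence of steps at $\lambda$ is $\prod|1-\alpha\lambda|$. Mass at $\lambda$ is multiplied by its square.

### A.1. Stability of One Block

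**Lemma A.1.** *(Perturbed block) Let $\alpha_i=a_{m,i}/G_i$ with all $G_i\ge1$, and let $\omega=\max_iG_i-\min_iG_i$. For $0<\lambda\le1$, the multiplier of the block is at most $\exp(\omega m^2\lambda)$. The multiplier of any part of the block is at most $\exp(m^2\lambda/6)$.*

*Proof.* The second claim follows from $|1-\alpha_i\lambda|\le\exp(a_{m,i}\lambda)$ and Eq. (9).

For the first, let $G_-=\min G_i$, $G_+=\max G_i$ and $y=\lambda/G_-\le1$. If $m^2y\le8$, every factor $1-\alpha_i\lambda$ lies in $[0,1]$ and the claim holds. Assume $m^2y>8$.

Define $\varphi\in[0,\pi/2)$ by $\cos\varphi=G_-/G_+$. Since $\cos\varphi\le e^{-\varphi^2/2}$, we have $\varphi^2\le2\log(G_+/G_-)\le2\omega$. For $r\in[\cos\varphi,1]$ and $a>0$,
$$(1-ray)^2\le1-2ay\cos\varphi+a^2y^2=|1-aye^{\mathrm i\varphi}|^2 .$$
Taking $r=G_-/G_i$ shows that the multiplier is at most $|p_m(ye^{\mathrm i\varphi})|$.

Along the arc $z=ye^{\mathrm is}$, $0\le s\le\varphi$, the function $\psi=2\arcsin(\sqrt z/2)$ starts at a real value and satisfies
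$$\Big|\frac{d\psi}{ds}\Big|=\frac{\sqrt y}{2|1-z/4|^{1/2}}\le\sqrt{y/3}.$$
At the endpoint, therefore, $|\operatorname{Im}\psi|\le\sqrt{\omega y}$. Also $|\sin\psi|^2=|z(1-z/4)|\ge3y/4$. Eq. (8) and the inequality $x\le1/4+x^2$ give
$$|p_m(ye^{\mathrm i\varphi})|\le\frac{e^{m\sqrt{\omega y}}}{m\sqrt{3y/4}}\le\frac{e^{1/4}}{\sqrt6}\,e^{\omega m^2y}\le e^{\omega m^2\lambda}.\qquad\square$$

### A.2. Runs Starting from Moderate Mass

Put $M=n^{1/4}$ and $\rho=e^{-\sqrt n/20}$. Choose $n_0$ so that, for all $n\ge n_0$,
$$M\ge4,\qquad M+2\le\Big(\frac1{34}-\frac1{40}\Big)\sqrt n,\qquad 960\,n^3M^2\rho\le1. \tag{10}$$
Throughout this subsection we consider a run with three properties:

- it follows repeated periods of order $n$, starting at any position;
- its initial mass is at most $M$;
- every step is taken from a state of mass at least $1$.

In particular, $\alpha\le a\le n^2/8$ at every step.

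Split the spectrum at $n^{-2}$ and define
$$L=\nu\big((0,n^{-2}]\big),\qquad D(\Lambda)=\nu\big((n^{-2},\Lambda]\big),\qquad D=D(1),\qquad W=\int_{\lambda>n^{-2}}\frac{d\nu}\lambda .$$
The low mass $L$ is nonincreasing, so $L\le M$. By Eq. (7),
$$W'-W=-2\alpha D+\alpha^2\!\int_{\lambda>n^{-2}}\lambda\,d\nu. \tag{11}$$

Call a state *$m$-confined* if $D(\Lambda)\le\max\{M,m^4\Lambda^2\}$ for all $\Lambda\in(n^{-2},1]$. Such a state satisfies
$$W=D+\int_{n^{-2}}^1\frac{D(\Lambda)}{\Lambda^2}\,d\Lambda\le Mn^2+2m^4. \tag{12}$$

**Lemma A.2.** *(Confinement) A step with letter $a$ satisfies $D'(\Lambda)\le\max\{D(\Lambda),a^2\Lambda^2\}$. Hence letters at most $m^2$ preserve $m$-confinement, and every state of the run is $n$-confined.*

*Proof.* If $\alpha\Lambda\le1$, no mass in $(0,\Lambda]$ increases. Otherwise $|1-\alpha\lambda|\le\alpha\Lambda$ on that interval, so
$$D'(\Lambda)\le\alpha^2\Lambda^2|\nu|=a^2\Lambda^2/|\nu|\le a^2\Lambda^2 .$$
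The initial state is $n$-confined because its mass is at most $M$. $\square$

**Lemma A.3.** *(Effect of a cascade) Every complete period ends with $D\le16M^2$.*

*Proof.* Consider a level $m\le n/2$ with $m^2\ge M$ that starts from a $2m$-confined state. We show that it ends in an $m$-confined state.

Since $\alpha(L+D)=a$, Eq. (11) gives
$$W'-W\le-2a+2\alpha M+\alpha a\le-2a+3m^2\alpha .$$
At the start of the level, Eq. (12) gives $W\le Mn^2+32m^4\le9n^2m^2$. By Eq. (9), the level has $\sum2a\ge15n^2m^2$. Since $W\ge0$ at its end,
$$\sum\alpha\ge2n^2. \tag{13}$$

Suppose that the final state has $D(\Lambda)>\max\{M,m^4\Lambda^2\}$ for some $\Lambda$. By Lemma A.2, the same inequality holds at every state of the level. Then $|\nu|\ge\max\{1,m^4\Lambda^2\}\ge m^2\Lambda$, so $\alpha\Lambda\le1/8$ at every step. Each step therefore multiplies $D(\Lambda)$ by at most $e^{-2\alpha/n^2}$. By Eq. (13) and the initial $2m$-confinement, the final value is at most $16e^{-4}\max\{M,m^4\Lambda^2\}$. This is a contradiction, because $16e^{-4}<1$.

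Level $n$ ends $n$-confined by Lemma A.2. Apply the claim successively down to the smallest order $m_*$ with $m_*^2\ge M$. The remaining levels preserve $m_*$-confinement. Since $m_*^2<4M$, the period ends with $D\le16M^2$. $\square$

**Lemma A.4.** *(Suppression of high modes) Suppose that a period starts with $D=D_0\le16M^2$. Then $D\le D_0$ during its damping segment, and $D\le\rho D_0$ at every state of its cascade, including the last.*

*Proof.* During the damping segment $\alpha\le1/2$, so no mass increases. Hence $|\nu|\le17M^2$ and $\alpha\ge1/(34\sqrt n)$. The multiplier of the complete segment is at most $\exp(-n^{5/2}\lambda/34)$.

We proceed by induction over the states of the cascade. Suppose that $D\le\rho D_0$ at all its earlier states. For each completed block, apply Lemma A.1 with $G_i$ the masses $L+D$ from which its steps were taken. Its oscillation $\omega$ is at most the decrease of $L$ over the block, plus $\rho D_0$. A cascade has at most $60n^3$ blocks, so Eq. (10) gives
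$$\sum\omega\le M+60n^3\rho D_0\le M+1 .$$
Allowing for one incomplete block, the multiplier since the start of the period is at most
$$\exp\!\big(-n^{5/2}\lambda/34+(M+2)n^2\lambda\big)\le\exp(-n^{5/2}\lambda/40).$$
For $\lambda>n^{-2}$, the square of this bound is at most $\rho$. Hence $D\le\rho D_0$ at the current state. $\square$

**Lemma A.5.** *(Total cost) The run has cost at most $116n^4$.*

*Proof.* If $0\le\alpha\lambda\le1$, then
$$\alpha\lambda\le1-(1-\alpha\lambda)^2. \tag{14}$$
The low modes therefore contribute at most $\alpha(L-L')$ to the cost of a step. In total they contribute at most $n^2M/8\le n^4$.

By Eqs. (11) and (12), the high modes contribute at most
$$W_{\rm end}+\sum2\alpha D\le3n^4+\sum2a\min\{1,D\}.$$
Each period has $\sum2a\le28n^4$. The initial incomplete period and the next two periods thus contribute at most $84n^4$ to the last sum. By Lemmas A.3 and A.4, the $j$-th period after these has $D\le16M^2\rho^j\le2^{-j}$ throughout. Those periods contribute at most $28n^4$ together. The total is at most $(1+3+84+28)n^4$. $\square$

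### A.3. Proof of Proposition 3.4

For (a), Eq. (14) bounds the cost of a step by
$$\alpha(|\nu|-|\nu'|)=a\Big(1-\frac{|\nu'|}{|\nu|}\Big)\le\bar a\log\frac{|\nu|}{|\nu'|}.$$
The sum telescopes, and the final mass is at least $1$.

For (b), cut the run at the first states whose masses are below $M^8=n^2,\ M^7,\dots,\ M$, respectively. Before the first cut we have $\alpha\le1/8$, so by (a) this piece costs at most $n^2\log|\nu_0|$.

At most eight other pieces remain. For some $B\in\{1,M,\dots,M^7\}$, each starts with mass below $BM$ and takes all its steps from states of mass at least $B$. On such a piece, let $\tilde\nu$ be the image of $\nu/B$ under $\lambda\mapsto\tilde\lambda=\lambda/B$. The same letter gives $\tilde\alpha=B\alpha$, so
$$\tilde\alpha\tilde\lambda=\alpha\lambda,\qquad \tilde\alpha^2\!\int\tilde\lambda\,d\tilde\nu=\alpha^2\!\int\lambda\,d\nu .$$
The rescaled piece is therefore a run with the same letters and the same cost, and it has the three properties of Section A.2. By Lemma A.5, these pieces cost at most $8\cdot116n^4=928n^4$ together. $\square$

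## B. Limitations

The lower bounds concern explicit Euler on the velocity as stated by Li et al. (2026), with a deterministic grid in $[0,1]$ chosen independently of the initial error. They do not cover adaptive or random grids, higher-order integrators, or the straight path used in the FlowPDE experiments. They also do not cover replacing $\Phi(x_0)$ by $\Phi(x_k)/(1-t_k)$. That substitution leaves exact trajectories unchanged, but it turns Eq. (1) into a damped Polyak iteration, for which Eq. (2) fails.

The upper bounds assume a quadratic energy, an exact velocity and exact arithmetic, and the grid stops slightly before $t=1$. The constants, especially $\kappa_0$, are very large. The construction establishes the optimal order, and we make no claim about its practical performance.
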